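\documentclass[letterpaper, 10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE \bf A Short Proof of Output Consensus Along Bounded Trajectories of Networked Nonlinear Negative-Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the consensus theorem of Shi, Petersen and Vladimirov for heterogeneous nonlinear negative-imaginary (NI) plants coupled over a connected graph by output strictly negative-imaginary (OSNI) controllers. Under their steady-state sign conditions and their nondegeneracy conditions on the controllers, the outputs reach consensus whenever the closed-loop state is bounded. This state may omit a common free body motion if the remaining variables obey a closed model. Consensus is therefore local when the closed-loop storage function is positive definite in this state, and global when it is radially unbounded. The proof rests on the product rule and the Arzel\`a--Ascoli theorem. It needs neither observability of the plants nor uniqueness of solutions. An example shows that positive definiteness alone does not give global consensus.
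\end{abstract}

\section{INTRODUCTION}
Negative-imaginary (NI) systems, introduced by Lanzon and Petersen \cite{lanzon}, describe structures in which a force is applied and a position is measured at the same point. Ghallab, Mabrok and Petersen \cite{ghallab} carried the notion over to nonlinear systems. Convergence in positive feedback loops had been studied earlier by Angeli \cite{angeli} under the closely related counterclockwise property.

Consensus for heterogeneous NI plants was treated in \cite{wang} in the linear case and in \cite{shi2020} in the nonlinear case. Shi, Petersen and Vladimirov \cite{spv} then admitted plants with free body motion, such as integrators. Their main result, \cite[Theorem 2]{spv}, obtains output consensus by placing an output strictly negative-imaginary (OSNI) controller on each edge of a connected graph. They first prove a stability theorem for a single loop. That theorem assumes that a constant plant output forces a constant plant state, which fails for a network whose plants can move together. The network is therefore analysed separately, by two aggregation lemmas, a second Lyapunov computation and a second use of LaSalle's invariance principle.

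Chen, Shi, Petersen and Ratnam extended this method to nonlinear feedthrough and stated the conclusion as local consensus \cite{chenA,chenB}. The most concise version known to us is the proof of \cite[Theorem 2]{chenB}. It states the derivative estimate, shows that the storage function can stay constant only at consensus, and leaves the passage to convergence implicit.

In this paper, the single-loop result asks only that the plant \emph{output} tend to zero along bounded solutions. This makes the proof simpler in two respects. First, no observability of the plant is needed, so the network becomes a special case of the single loop and one argument suffices. Second, the argument examines a single limit of time shifts of the given solution. It does not call on the invariance principle, or on uniqueness, continuous dependence and invariance of limit sets. As a result, the vector fields need only be continuous.

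The gain lies in the structure and the prerequisites of the proof, and no new Lyapunov function is claimed. The storage function and the comparison of steady-state signs are taken from \cite{spv}. Passing to a limit of time shifts is the classical idea behind the invariance arguments of Krasovskii and LaSalle \cite{lasalle}.

The statement of \cite[Theorem 2]{spv} does not specify the initial conditions, or the variables in which the storage function is positive definite. We prove it for small initial states, as in \cite{chenA,chenB}, and more generally for every solution with bounded state. The state may be the full state, or a reduced state as in the example of \cite{spv}. Section~\ref{sec:counter} shows that the statement is false if it is read as a global one, and also if definiteness is required only in variables that do not form a state.

Notation: The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $I_m$ is the identity matrix of order $m$. A bar marks the value of a constant signal. Inputs are continuous and solutions are of class $C^1$. We use the Arzel\`a--Ascoli theorem in the following form: a uniformly bounded sequence of functions $[0,\infty)\to\mathbb R^n$ with a common Lipschitz constant has a subsequence that converges uniformly on bounded intervals.

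Graph Theory Preliminaries: Let $\mathcal G$ be an undirected graph with $N$ nodes and $l$ edges, and orient the edges arbitrarily. If edge $k$ runs from node $i$ to node $j$, then row $k$ of the incidence matrix $\mathcal Q\in\mathbb R^{l\times N}$ has $1$ in column $i$, $-1$ in column $j$, and zeros elsewhere.

\section{AN INITIAL CONVERGENCE RESULT}
All systems in this paper have the form
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=\tilde y+Du,\qquad \tilde y=h(x),
\end{equation}
where $x$ ranges over a Euclidean space, $u$ and $y$ have equal dimension, $f$ is continuous, $h$ is of class $C^1$, and $D=D^T$.

\begin{definition}[see \cite{spv}]
The system (\ref{eq:sys}) is NI if some $C^1$ storage function $V(x)\geq0$ satisfies
\begin{equation}\label{eq:diss}
\dot V\leq u^T\dot{\tilde y}-\epsilon\|\dot{\tilde y}\|^2
\end{equation}
along all solutions, with $\epsilon=0$. It is OSNI if this holds with a constant $\epsilon>0$.
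\end{definition}

Let a plant $H_1$ with $D_1=0$ and a controller $H_2$ be connected by
\begin{equation}\label{eq:loop}
u_1=y_2,\qquad u_2=y_1.
\end{equation}
Since $D_1=0$, the state $x=(x_1,x_2)$ obeys an equation $\dot x=F(x)$ with $F$ continuous. The following assumptions concern solutions of $H_1$ and $H_2$ on $[0,\infty)$.

{\bf Assumption I}: If $u_1$ and $y_1$ are constant, then $\bar u_1^T\bar y_1\geq0$.

{\bf Assumption II}: If $u_2$ and $x_2$ are constant and $\bar u_2\neq0$, then $\bar u_2^T\bar y_2<0$.

{\bf Assumption III}: If $\tilde y_2$ is constant, then so is $x_2$.

{\bf Assumption IV}: If $x_2$ is constant, then so is $u_2$.

Assumptions II--IV follow from the assumptions with the same numbers in \cite{spv}, and are imposed here on the controller only. For a networked plant, Assumption I is Assumption V of \cite{spv}.

\begin{theorem}\label{thm:loop}
Let $H_1$ be NI with $D_1=0$ and let $H_2$ be OSNI, with storage functions $V_1$ and $V_2$. Suppose that Assumptions I--IV hold. Then
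\begin{equation*}
W(x):=V_1+V_2-y_1^T\tilde y_2-\tfrac12y_1^TD_2y_1
\end{equation*}
is nonincreasing along solutions of the loop (\ref{eq:loop}), and $y_1(t)\to0$ along every solution that is bounded on $[0,\infty)$.
\end{theorem}

\begin{IEEEproof}
The product rule and (\ref{eq:loop}) give
\begin{equation*}
\frac{d}{dt}\left(y_1^T\tilde y_2+\tfrac12y_1^TD_2y_1\right)=u_1^T\dot y_1+u_2^T\dot{\tilde y}_2 .
\end{equation*}
Subtracting this from the sum of the two inequalities (\ref{eq:diss}) yields
\begin{equation}\label{eq:Wdot}
\dot W\leq-\epsilon\|\dot{\tilde y}_2\|^2 .
\end{equation}

Let $x$ be a bounded solution. Then $W(x(t))$ decreases to a finite limit $c$. Choose $t_j\to\infty$ such that $\|y_1(t_j)\|$ tends to $L:=\limsup_{t\to\infty}\|y_1(t)\|$. Since $\dot x=F(x)$ is bounded, the Arzel\`a--Ascoli theorem gives a subsequence of the shifts $x(t_j+\cdot)$ that converges to some $x^*$ uniformly on bounded intervals. Letting $j\to\infty$ in
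\begin{equation*}
x(t_j+s)=x(t_j)+\int_0^sF(x(t_j+\tau))\,d\tau
\end{equation*}
shows that $x^*$ is a solution on $[0,\infty)$. It satisfies $W(x^*(s))=c$ for all $s$, and $\|h_1(x_1^*(0))\|=L$.

Along $x^*$, the signal $\tilde y_2$ is constant by (\ref{eq:Wdot}). By Assumptions III and IV, so are $x_2$ and $u_2=y_1$, and hence so is $y_2=u_1$. Assumption I gives $\bar u_2^T\bar y_2=\bar u_1^T\bar y_1\geq0$, so Assumption II forces $\bar u_2=0$. Thus $L=\|\bar u_2\|=0$.
\end{IEEEproof}

\section{OUTPUT FEEDBACK CONSENSUS}
Place a plant $H_{pi}$ without feedthrough at each node of $\mathcal G$ and a controller $H_{ck}$ on each edge. All are of the form (\ref{eq:sys}), with inputs and outputs in $\mathbb R^m$. Write $X_p,U_p,Y_p$ for the stacked states, inputs and outputs of the plants, and $X_c,U_c,Y_c$ for those of the controllers. The controllers together form a system $\mathcal H_c$ with output $Y_c=\Pi_c+D_cU_c$, where $\Pi_c$ stacks the $h_{ck}(x_{ck})$ and $D_c$ is block diagonal with blocks $D_{ck}$.

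The networked plant $\hat{\mathcal H}_p$ has input $\hat U_p$ and output $\hat Y_p$, where
\begin{equation*}
U_p=(\mathcal Q^T\otimes I_m)\hat U_p,\qquad \hat Y_p=(\mathcal Q\otimes I_m)Y_p .
\end{equation*}
The protocol of \cite{spv} is
\begin{equation}\label{eq:protocol}
\hat U_p=Y_c,\qquad U_c=\hat Y_p .
\end{equation}

\begin{definition}
A solution of the network on $[0,\infty)$ reaches output consensus if $y_{pi}(t)-y_{pj}(t)\to0$ for all $i,j$.
\end{definition}

By a state of $\hat{\mathcal H}_p$ we mean a function $\hat x$ of $X_p$ that obeys a closed model
\begin{equation}\label{eq:model}
\dot{\hat x}=\hat f(\hat x,\hat U_p),\qquad \hat Y_p=\hat h(\hat x)
\end{equation}
of the form (\ref{eq:sys}). Hypotheses on $\hat{\mathcal H}_p$ refer to this model. The choice $\hat x=X_p$ is always possible. Other choices discard a common free body motion. For point masses, for instance, $\hat x=(\hat Y_p,\dot Y_p)$ is a state, and it can remain bounded while all positions drift to infinity.

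As in \cite[Theorem 2]{spv}, we take nonnegative $C^1$ functions $\hat V_p(\hat x)$ and $V_c(X_c)$ and a constant $\epsilon>0$ such that
\begin{equation}\label{eq:stor}
\dot{\hat V}_p\leq\hat U_p^T\dot{\hat Y}_p,\qquad
\dot V_c\leq U_c^T\dot\Pi_c-\epsilon\|\dot\Pi_c\|^2 .
\end{equation}
For NI plants, OSNI controllers and $\hat x=X_p$, the sums of the individual storage functions qualify with $\epsilon=\min_k\epsilon_k$, because $U_p^T\dot Y_p=\hat U_p^T\dot{\hat Y}_p$.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be connected. Suppose that (\ref{eq:stor}) holds, that $\hat{\mathcal H}_p$ satisfies Assumption I, and that each $H_{ck}$ satisfies Assumptions II--IV. Put $\xi=(\hat x,X_c)$ and
\begin{equation*}
\hat W(\xi):=\hat V_p+V_c-\hat Y_p^T\Pi_c-\tfrac12\hat Y_p^TD_c\hat Y_p .
\end{equation*}
Under the protocol (\ref{eq:protocol}), a solution on $[0,\infty)$ reaches output consensus in each of the following cases:
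\begin{enumerate}
\item[(a)] $\xi(t)$ is bounded;
\item[(b)] $\hat W$ is positive definite near $\xi=0$, and $\xi(0)$ lies in a neighbourhood of $0$ that depends only on $\hat W$;
\item[(c)] $\hat W(\xi)\to\infty$ as $\|\xi\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assumptions III and IV hold for $\mathcal H_c$ block by block, and Assumption II holds because $\bar U_c^T\bar Y_c=\sum_k\bar u_{ck}^T\bar y_{ck}$. Hence Theorem~\ref{thm:loop} applies with $H_1=\hat{\mathcal H}_p$, $H_2=\mathcal H_c$ and $W=\hat W$. In case (a) it gives $\hat Y_p\to0$. So the output difference across each edge tends to zero, and adding these differences along paths gives consensus.

The other cases reduce to (a), since $\hat W$ is nonincreasing. In case (c), the sublevel sets of $\hat W$ are bounded. In case (b), take $\rho>0$ small enough that $w:=\min_{\|\xi\|=\rho}\hat W>0$. A solution starting in the neighbourhood $\{\|\xi\|<\rho,\ \hat W<w\}$ cannot reach the sphere $\|\xi\|=\rho$.
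\end{IEEEproof}

\begin{remark}
Case (b) gives \cite[Theorem 2]{spv} in its local form, without Assumptions III and IV on the plants. Since $\rho$ may be arbitrarily small, it also gives Lyapunov stability of $\xi=0$. The conclusion is robust in the sense of \cite{spv}: it persists under every perturbation of the plants and controllers that preserves the hypotheses.
\end{remark}

\begin{remark}
The bounds in cases (b) and (c) hold on the whole interval of existence. If $\hat x=X_p$, solutions therefore extend to $[0,\infty)$. The same is true for a reduced state if the plants have no finite escape time under bounded inputs, because $U_p$ is a continuous function of $\xi$. This covers all globally Lipschitz plants.
\end{remark}

\section{ILLUSTRATIVE EXAMPLES}
The first example applies Theorem~\ref{thm:main}, and the second explains its restrictions. Neither is used in the proof above.

\subsection{Nonlinear Integrators}
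On any connected graph, take the plants and controllers of \cite[Section IV]{spv}:
\begin{align*}
\dot x_{pi}&=\mu_iu_{pi}^3, & y_{pi}&=x_{pi},\\
\dot x_{ck}&=-\alpha_kx_{ck}-\beta_kx_{ck}^3+u_{ck}, & y_{ck}&=x_{ck}-u_{ck},
\end{align*}
with $\mu_i>0$, $\alpha_k>1$ and $\beta_k\geq0$. The vector $\hat x=\mathcal QX_p$ is a state of $\hat{\mathcal H}_p$, with the range of $\mathcal Q$ as state space. Since $\hat U_p^T\dot{\hat x}=\sum_i\mu_iu_{pi}^4$, we may take $\hat V_p=0$. If $\hat x$ is constant, the same identity gives $\mathcal Q^T\hat U_p=0$. Then $\hat U_p^T\hat x=0$, so Assumption I holds.

Each controller is OSNI with $\epsilon_k=1$ and $V_{ck}=\frac{\alpha_k}2x_{ck}^2+\frac{\beta_k}4x_{ck}^4$. A constant $\tilde y_{ck}=x_{ck}$ forces $u_{ck}=\alpha_k\bar x_{ck}+\beta_k\bar x_{ck}^3$, and $\bar y_{ck}$ then has the opposite sign. This verifies Assumptions II--IV. Finally,
\begin{equation*}
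\hat W=\sum_{k=1}^l\left(\tfrac12(\hat x_k-x_{ck})^2+\tfrac{\alpha_k-1}2x_{ck}^2+\tfrac{\beta_k}4x_{ck}^4\right)
\end{equation*}
is radially unbounded, and the plants cannot escape in finite time under bounded inputs. Theorem~\ref{thm:main}(c) gives consensus from every initial state.

\subsection{Failure of Consensus Without Boundedness}\label{sec:counter}
Let $g(p)=1/(1+p^2)$ and $\sigma\in\{0,1\}$. Join by one edge two copies of the plant
\begin{equation*}
\dot p=v,\quad \dot v=\sigma g'(p)+a,\quad \dot r=g(p)\tanh(b-\sigma r),
\end{equation*}
with input $u=(a,b)$ and output $y=(p,r)$. On the edge, use
\begin{equation*}
\dot x_c=-x_c+u_c,\qquad y_c=x_c-2u_c,\qquad x_c\in\mathbb R^2 .
\end{equation*}
We check the hypotheses in the stronger form required in \cite{spv}. All vector fields are globally Lipschitz.

The controller is OSNI with $V_c=\frac12\|x_c\|^2$ and $\epsilon=1$. Its auxiliary output is its state, and a constant state forces $u_c=\bar x_c$ and $\bar u_c^T\bar y_c=-\|\bar u_c\|^2$. So it satisfies Assumptions II--IV of \cite{spv}.

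The plant is NI, since $V=\frac12v^2+\sigma(1-g(p)+\frac12r^2)$ satisfies
\begin{equation*}
\dot V=u^T\dot y-(b-\sigma r)\dot r\leq u^T\dot y .
\end{equation*}
On any interval, a constant output forces the constant state $(\bar p,0,\bar r)$ and the constant input $(-\sigma g'(\bar p),\sigma\bar r)$. Both vanish if the output does. So the plant satisfies Assumptions III and IV of \cite{spv}.

For Assumption V of \cite{spv}, let $\hat U_p=(\bar a,\bar b)$ and $\hat Y_p=(d,e)=(p_1-p_2,r_1-r_2)$ be constant. We need $\bar ad+\bar be\geq0$. If $\sigma=0$, then $\ddot d=0$ and $\dot e=0$ give $\bar a=\bar b=0$. If $\sigma=1$ and $d=0$, then $\dot e=0$ gives $e=2\bar b$. If $\sigma=1$ and $d\neq0$, then $\ddot d=0$ reads
\begin{equation*}
g'(p_1)-g'(p_1-d)=-2\bar a .
\end{equation*}
The left side is a nonconstant rational function of $p_1$, as its two terms have different poles. Hence $p_1$ and $p_2$ are constant, and $\bar a=-g'(p_1)=g'(p_2)$. It follows that $\bar ad=-p_1g'(p_1)-p_2g'(p_2)\geq0$. Also $r_1\to\bar b$ and $r_2\to-\bar b$, so again $e=2\bar b$. The inequality therefore holds in all cases.

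The closed-loop storage function is
\begin{equation*}
\hat W=V(x_{p1})+V(x_{p2})+\tfrac12\|x_c-\hat Y_p\|^2+\tfrac12\|\hat Y_p\|^2 .
\end{equation*}
The network has solutions with $p_1=p_2=p$, $r_1=-r_2=r$ and $x_c=(0,\eta)$, governed by
\begin{gather*}
\ddot p=\sigma g'(p),\qquad \dot\eta=-\eta+2r,\\
\dot r=g(p)\tanh\big(\eta-(4+\sigma)r\big).
\end{gather*}
Choose $\kappa,\delta>0$ and start from $p=\eta=0$, $\dot p=\sqrt{\kappa^2+2\sigma}$ and $r=\delta$. Then $\dot p^2=\kappa^2+2\sigma g(p)$, so $p(t)\geq\kappa t$ and $\int_0^\infty g(p)\,dt\leq\pi/(2\kappa)$. As long as $r>0$, we have $\eta\geq0$ and hence $\dot r\geq-5g(p)r$. Therefore
\begin{equation*}
r_1(t)-r_2(t)\geq2\delta\exp\left(-\frac{5\pi}{2\kappa}\right)\quad\text{for all }t\geq0,
\end{equation*}
and consensus fails.

For $\sigma=1$, the function $\hat W$ is positive definite in the full state, and every hypothesis of \cite[Theorem 2]{spv} holds. That theorem is thus false for arbitrary initial conditions.

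For $\sigma=0$, the function $\hat W$ is a positive definite quadratic form in $(v_1,v_2,\hat Y_p,x_c)$, yet consensus fails from initial states arbitrarily close to the origin. The variables $(v_1,v_2,\hat Y_p)$ do not obey a closed model, because $\dot r_i$ depends on $p_i$. The requirement (\ref{eq:model}) therefore cannot be dropped, even for local consensus.

\section{CONCLUSION}
The consensus theorem of \cite{spv} has been obtained as a special case of one statement about a feedback loop: under Assumptions I--IV, an OSNI controller drives the output of an NI plant without feedthrough to zero along every bounded solution. The proof consists of one differentiation, one limit of time shifts and one comparison of signs. Positive definiteness of the storage function serves only to bound the solutions that start near the origin. It does not suffice for global consensus, whereas radial unboundedness does.

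\end{document}
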